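# GRADIENT DESCENT ON SEPARABLE DATA LEARNS THE INPUT DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of gradient descent on separable distributions finds that a group of proportion $\varepsilon$ has error of order $1/(\varepsilon z_t)$, where $z_t$ is the sum of the step sizes, unless the group has a margin advantage. We ask how small the groups can be, and show that for Matérn kernels of integer order they can be single points. At any fixed bandwidth, the logit of the correct class at $x$ equals $\log z_t+\log\rho(x)+o(1)$, where $\rho$ is the density of the *inputs*. There is no smoothing bias and no unknown constant. The law holds where $\rho$ is smooth and the max-margin classifier is locally equal to the label. We prove that the latter condition holds outside a boundary strip whose width is a fixed multiple of the bandwidth, and we find the sharp exponent of the convergence rate. On $n$ samples, fewer than $n$ normalised gradient steps make the logit a log-density estimator that attains the minimax exponent. For the Gaussian kernel, the law fails almost everywhere.

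## 1 INTRODUCTION

On separable data, gradient descent on the logistic loss converges in direction to the max-margin classifier (Soudry et al., 2018). That classifier depends only on the support of the data, so it forgets how frequent each example is.

Anonymous (2026) showed that some of this information survives in the confidence of the model. They study a linear head trained on two groups with feature-mediated spurious correlations. Below a margin threshold, the average probability given to the wrong label on a group of proportion $\varepsilon_g$ behaves like $\kappa_g/(\varepsilon_g z_t)$. Above the threshold, one group escapes to a faster rate.

The algorithm never sees the groups, so one may try to apply this law to ever finer partitions. This leads to our question:

> *Is the error at a single point inversely proportional to the density at that point? In other words, does a classifier trained only on noiseless labels learn the distribution of its inputs?*

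For a lookup table the answer is easy. Each logit $f$ follows its own equation $\dot f\approx\rho e^{-f}$, so $f\approx\log(\rho t)$. A kernel of fixed bandwidth couples all the points, and the density enters as a term of order one next to a term of order $\log t$. Convergence in direction says nothing at this precision.

**This work.** We answer the question for Matérn kernels of integer order.

- We show that the population max-margin classifier equals the label *exactly* in the bulk of each class (Theorem 4.1). We call this region the plateau.
- On the plateau, the error at $x$ is asymptotic to $1/(z_t\rho(x))$, for every constant step size. We determine the exponent of the uniform rate (Theorem 5.1).
- On finite samples, the logit estimates $\log\rho$ at the rate $n^{-m/(2m+d)+\eta}$ for every $\eta>0$, where $m$ is the smoothness and $d$ the dimension (Theorem 5.2).
- We recover the group law for arbitrarily small groups and identify its prefactor as a *volume* (Corollary 5.3). With a Gaussian kernel, almost every point escapes instead (Proposition 5.4).

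## 2 PROBLEM SETUP

Fix integers $d\ge1$ and $m>d/2$, and a bandwidth $\sigma>0$. Let $k$ be the Matérn kernel with Fourier transform $(1+\sigma^2|\omega|^2)^{-m}$, so that $\int k=1$. For $m=(d+1)/2$ this is the Laplace kernel. Its reproducing kernel Hilbert space is $\mathcal H=H^m(\mathbb R^d)$, with

$$\langle f,g\rangle=\sum_{j=0}^m\binom mj\sigma^{2j}\int D^jf\cdot D^jg\,dx. \tag{1}$$

Here $D^j$ is the tensor of derivatives of order $j$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and set $K:=k(0)$.

**Assumption 2.1** (Separable distribution). *The input law $P$ has support $X=X_+\cup X_-$, where $X_\pm$ are disjoint compact sets, and the label is $y(x)=\pm1$ on $X_\pm$. There are $c_0,b>0$ such that $P(B(x,r))\ge c_0r^b$ for all $x\in X$ and $r\le1$.*

This assumption is in force throughout.

**Definition 2.2** (Plateau). *The max-margin classifier is*

$$\hat w=\operatorname*{argmin}_{w\in\mathcal H}\|w\|^2\quad\text{s.t.}\quad yw\ge1\text{ on }X. \tag{2}$$

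*The* plateau *$\Omega$ is the interior, in $\mathbb R^d$, of $\{x\in X:\hat w(x)=y(x)\}$.*

**Definition 2.3** (Regular set). *A compact set $U$ is* regular *if it has an open neighbourhood $O\subset\Omega$ on which $P$ has a density $\rho$ with $\log\rho\in H^m(O)$.*

The training distribution $Q$ is either $P$ or the empirical measure $P_n$ of $n$ independent samples. We run

$$w_0=0,\qquad w_{t+1}=w_t-h_t\nabla\mathcal L(w_t),\qquad \mathcal L(w)=\int\log(1+e^{-yw})\,dQ. \tag{3}$$

Following Anonymous (2026), the *error* at $x$ is the probability given to the wrong label, $q_t(x):=1/(1+e^{y(x)w_t(x)})$. Put

$$G_t:=\int q_t\,dQ,\qquad z_t:=\sum_{j<t}h_j,\qquad Z_t:=\frac{G_t}{\|\nabla\mathcal L(w_t)\|^2}.$$

We consider two schedules, and attach an *effective horizon* $S$ to a run of $T$ steps.

- **Constant steps:** $h_t=h$ for an arbitrary $h>0$, and $S:=\log T$.
- **Normalised steps:** $h_t=\theta/G_t$ with $0<\theta\le1/K$, and $S:=T$.

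## 3 RELATED WORKS

**Implicit bias and group-wise rates.** On a finite dataset whose support vectors span the data, Soudry et al. (2018) show that the rescaled losses of the support vectors converge to the dual variables of the SVM. Ji & Telgarsky (2021) give a primal-dual analysis that also covers normalised steps. Appendix D adapts their use of the log-partition function and their monotonicity of the dual objective. Kunstner et al. (2024) obtain losses inversely proportional to class frequency in a model where the classes decouple. Anonymous (2026) treat two coupled groups at the population level. These results concern finitely many points or groups, and do not give a pointwise limit on a continuum.

**Classifiers as density models.** Grathwohl et al. (2020) read logits as an unnormalised log-density and add a generative objective to enforce this reading. Liu et al. (2020) use the reading for out-of-distribution detection with purely discriminative models. Burapacheep & Li (2024) observe that it need not be valid. Established ways of extracting a density from a classifier use artificial reference samples (Gutmann & Hyvärinen, 2010) or a vanishing bandwidth (Vert & Vert, 2006). We know of no earlier proof that ordinary supervised training makes a logit converge to the log-density.

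**Support vectors and obstacle problems.** In high dimension, every training point can be a support vector (Hsu et al., 2021; Kaushik et al., 2023). The plateau is a fixed-dimension phenomenon with a different cause: (2) is an obstacle problem of order $2m$. Our proof of Theorem 4.1 follows the energy method for compactly supported solutions of such problems (Bernis, 1984). The variance bounds in Appendix C are of the kind used in kernel regression (Caponnetto & De Vito, 2007). The main new argument is the local bootstrap of Appendix E.

## 4 THE PLATEAU IN PRACTICE

For $m\ge2$ there is no maximum principle, and $\hat w$ can overshoot the label. The overshoot nevertheless stops completely within a bounded number of bandwidths.

**Theorem 4.1** (The plateau fills the bulk). *There is a constant $R=R(d,m)$ with the following property. If $\operatorname{dist}(X_+,X_-)\ge\sigma$ and $B(x,R\sigma)\subset X$, then $B(x,\sigma)\subset\Omega$.*

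The proof is in Appendix B. It requires no regularity of the boundary of $X$.

As an example, consider the feature-mediated model of Anonymous (2026). An input is $x=(\mathbf r,\mathbf s)$, with $\mathbf s=A_g\mathbf r+\xi$ in group $g$, and the margin on $\mathbf r$ keeps the classes at distance at least 2. Suppose $\mathbf r$ has density $f_g$ in group $g$, and $\xi$ is independent with density $f_\xi$. Then

$$\rho(\mathbf r,\mathbf s)=\sum_g\varepsilon_g\,f_g(\mathbf r)\,f_\xi(\mathbf s-A_g\mathbf r). \tag{4}$$

For $\sigma\le2$, the plateau contains every point at depth $R\sigma$ in the support. The next section shows that a kernel head records the function (4) in its confidence on regular sets.

## 5 MAIN RESULTS

Set $\beta:=\frac12-\frac d{4m}$, which is positive.

**Theorem 5.1** (Pointwise law). *Let $Q=P$ and use constant steps.*

*(i) For every regular set $U$ and every $\eta>0$,*

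$$\sup_{x\in U}\big|\,y(x)w_t(x)-\log z_t-\log\rho(x)\,\big|=O\big((\log t)^{-\beta+\eta}\big). \tag{5}$$

*In particular, uniformly on $U$,*

$$q_t(x)\underset{t\to\infty}{\sim}\frac1{z_t\,\rho(x)}. \tag{6}$$

*(ii) For every $\beta'>\beta$, there are a distribution and a regular set for which the left side of (5) is not $O((\log t)^{-\beta'})$.*

The right side of (6) does not involve the bandwidth, the order of the kernel, the margin or the shape of the classes.

**Theorem 5.2** (The logit as a density estimator). *Let $Q=P_n$ and use either schedule. For every regular set $U$ and every $\eta>0$, there is a constant $C$ such that the following holds. If $C\le S\le n^{2m/(2m+d)}$, then with probability at least $1-C/\log S$,*

$$\|yw_T-\log Z_T-\log\rho\|_{L^2(U)}\le S^{-\frac12+\eta},\qquad \|yw_T-\log Z_T-\log\rho\|_{L^\infty(U)}\le S^{-\beta+\eta}. \tag{7}$$

*With constant steps, $Z_T$ may be replaced by $z_T$. The constant depends on $P$ only through $X_\pm$, $c_0$, $b$, $O$ and a bound on $\|\log\rho\|_{H^m(O)}$.*

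Thus $T=\lfloor n^{2m/(2m+d)}\rfloor$ normalised steps give the computable estimator $\hat\rho=e^{|w_T|}/Z_T$, whose $L^2(U)$ error is at most $n^{-m/(2m+d)+\eta}$ with probability tending to one.

The exponent is optimal. No estimator has $L^2$ error $o(n^{-m/(2m+d)})$ uniformly over $H^m$-bounded perturbations, inside a ball, of a density that is constant there (Yang & Barron, 1999; Tsybakov, 2009). Small perturbations leave $X_\pm$ unchanged, so the labels give no extra information.

**Corollary 5.3** (Groups of any size). *Let $Q=P$ and use constant steps.*

*(i) Uniformly over measurable subsets $\mathcal G$ of a regular set with $P(\mathcal G)>0$,*

$$\mathbb E[q_t\mid\mathcal G]\sim\frac{\operatorname{Vol}(\mathcal G)}{P(\mathcal G)\,z_t}.$$

*(ii) The measures $z_tq_tP$ converge weakly on $X$ to a measure $\kappa$ that depends on $P$ only through $X_\pm$. It has mass $\|\hat w\|^2$ and equals Lebesgue measure on $\Omega$. If $P=\sum_g\varepsilon_gP_g$ is a finite mixture with disjoint supports $X_g$, then $\varepsilon_gz_t\,\mathbb E_{P_g}[q_t]\to\kappa(X_g)$.*

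**Proposition 5.4** (Escape). *Let $Q=P$, use constant steps, and let $k$ be the kernel above or a Gaussian kernel. Then $q_t(x)=t^{-y(x)\hat w(x)+o(1)}$ for every $x\in X$. For the Gaussian kernel, $y\hat w>1$ Lebesgue-almost everywhere on $X$, and no constants $c_t$ make $yw_t-c_t$ converge to a finite limit on a set of positive volume.*

**Role of each assumption.** The *plateau* cannot be replaced by the whole support, since Proposition 5.4 rules out (6) wherever $y\hat w>1$. The *integer order* makes (1) a local form, which lets us study one ball at a time. The *normalisation* $\int k=1$ gives the constant 1 in (6); rescaling $k$ only rescales the step size. The *lower mass bound* is technical. It allows atoms, lower-dimensional pieces and polynomially vanishing densities away from $U$.

## 6 DISCUSSION

**Why does a classifier estimate a density?** On the plateau, the max-margin term $\hat w\log t$ must grow at the same speed everywhere. By (1), this growth uses up a uniform amount of gradient per unit volume. In logarithmic time, the remainder $f=yw_t-\log z_t$ then formally descends the functional

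$$\int e^{-f}\,dQ+\int f\,dx .$$

This is a variational objective for a density ratio (Nguyen et al., 2010), and its population minimiser is $\log\rho$. Margin growth supplies the uniform reference measure that contrastive methods must sample. The proof shows that the boundary of the plateau does not disturb this picture.

**When does a group's proportion matter?** Let $\rho=(1-\varepsilon)\rho_{\rm maj}+\varepsilon\rho_{\rm min}$. By (6), a regular set $U$ contributes asymptotically

$$\frac1{z_t}\int_U\frac{\rho_{\rm min}}{(1-\varepsilon)\rho_{\rm maj}+\varepsilon\rho_{\rm min}}\,dx$$

to the minority error. As $\varepsilon\to0$, the coefficient of $1/(\varepsilon z_t)$ tends to the volume of the part of $U$ where the majority is absent. Moreover, a group with positive mass on a regular set never escapes the rate $1/z_t$, however far it lies from the other class.

**Which training distribution is best?** A test density $\rho'$ supported in $U$ has error asymptotic to $z_t^{-1}\int_U\rho'/\rho$. For fixed $P(U)$, the Cauchy–Schwarz inequality shows that this is smallest when $\rho\propto\sqrt{\rho'}$ on $U$. Matching the test density gives the same leading error as training on the uniform density.

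## 7 CONCLUSION AND LIMITATIONS

The inverse-proportion law for groups extends to single points. As a result, unregularised logistic training with a Matérn kernel estimates the input density, with the minimax exponent.

**Limitations.** We treat two classes, a fixed kernel of integer order, and points where the inputs have a Lebesgue density. We prove nothing about learned features or inputs outside the support, and we report no experiments. The rates are sharp in their exponents only. With constant steps the convergence is logarithmic in $t$, so normalised steps are the practical route to the limit.

# APPENDIX

## A NOTATIONS

**Local forms.** We also use formula (1) when one argument has compact support and the other is only locally in $H^m$. In particular, $\langle1,\psi\rangle=\int\psi\,dx$. For a weight $\phi\ge0$, we write $\langle f,g\rangle_\phi$ for (1) with $dx$ replaced by $\phi\,dx$. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. If the derivatives of a cutoff $\phi$ vanish outside a set $A$, Leibniz's rule gives

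$$|\langle f,\phi g\rangle-\langle f,g\rangle_\phi|\le C\|\phi\|_{C^m}\|f\|_{H^m(A)}\|g\|_{H^{m-1}(A)}. \tag{8}$$

**Sobolev facts** (Adams & Fournier, 2003, Chapters 4–5). On a ball, $H^m$ is a Banach algebra and embeds in $C^{1/2}$. Moreover,

$$\|f\|_{H^{m-1}}\le C\|f\|_{H^m}^{1-\frac1m}\|f\|_{L^2}^{\frac1m},\qquad \|f\|_{L^\infty}\le C\|f\|_{H^m}^{\frac d{2m}}\|f\|_{L^2}^{1-\frac d{2m}}. \tag{9}$$

The constants are uniform over radii in $[1,2]$.

**Duality.** Let $\Phi(x):=y(x)k(\cdot-x)$. Then $yw(x)=\langle w,\Phi(x)\rangle$ and $\|\Phi(x)\|^2=K$, and $\Phi$ is $\frac12$-Hölder on $X$. Let $\bar p$ be the point of least norm in the closed convex hull of $\Phi(\operatorname{supp}Q)$, and put $\Gamma:=\|\bar p\|^2$. Every $p$ in this hull satisfies

$$\langle\bar p,p\rangle\ge\Gamma,\qquad\|p-\bar p\|^2\le\|p\|^2-\Gamma. \tag{10}$$

For $Q=P$ we write $\bar p_P$ and $\Gamma_P$. The vector $\bar p_P/\Gamma_P$ is feasible in (2), and every feasible $w$ has $\langle w,\bar p_P\rangle\ge1$. Hence $\hat w=\bar p_P/\Gamma_P$. In general, $0<\Gamma_P\le\Gamma\le K$.

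**Constants.** From Appendix C on, $S$ is large, and constants do not depend on $n$, $T$ or the sample. We write $A\preceq A'$ for $A\le C(\log S)^CA'$.

## B PROOF OF THEOREM 4.1

By scaling, translation and symmetry, assume $\sigma=1$ and $B_R:=B(0,R)\subset X_+$, where $R$ is a large integer. Here constants depend only on $d$ and $m$. Optimality in (2) gives $\langle\hat w,w-\hat w\rangle\ge0$ for every feasible $w$.

*(i) A uniform local bound.* Since the classes are at distance at least 1, mollification gives a compactly supported $\tilde y$ that equals $y$ on $X$ and has $\|\tilde y\|_{C^m}\le C$. Let $\phi$ be any translate of $\exp(-\nu\sqrt{1+|x|^2})$, with $0<\nu\le1$. Then $|D^j\phi|\le C\nu\phi$ for $1\le j\le m$. The function $\hat w+\phi(\tilde y-\hat w)$ is feasible, so

$$(1-C\nu)\langle\hat w,\hat w\rangle_\phi\le\langle\hat w,\phi\hat w\rangle\le\langle\hat w,\phi\tilde y\rangle\le C\langle\hat w,\hat w\rangle_\phi^{1/2}\langle\tilde y,\tilde y\rangle_\phi^{1/2}.$$

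Fixing $\nu$ small shows that $\hat w$ has bounded $H^m$ norm on every unit ball. Put $f:=\hat w-1$, which is nonnegative on $B_R$, and

$$J(r):=\|f\|_{H^m(B_r)}^2+\|f\|_{L^1(B_r)}.$$

Then $J(R)\le CR^d$.

*(ii) Exponential decay.* Let $r<r'\le\min(r+1,R)$. Take a cutoff $\phi$ equal to 1 on $B_r$, supported in $B_{r'}$, with $\|\phi\|_{C^m}\le C(r'-r)^{-m}$. The function $\hat w-\phi f$ is feasible, so $\langle f,\phi f\rangle+\int\phi f\le0$. By (8), with $A=B_{r'}\setminus B_r$,

$$J(r)\le C(r'-r)^{-m}\|f\|_{H^m(A)}\|f\|_{H^{m-1}(A)}. \tag{11}$$

Taking $r'=r+1$ gives $J(r)\le C(J(r+1)-J(r))$, that is, $J(r)\le\frac C{C+1}J(r+1)$. Hence $J(2)\le CR^de^{-cR}$ for some $c>0$.

*(iii) Exact vanishing.* On balls of radius between 1 and 2, we have $\|f\|_{L^2}^2\le C\|f\|_{L^1}\|f\|_{H^m}$. With (9), this gives

$$\|f\|_{H^{m-1}}\le C\|f\|_{H^m}^{1-1/(2m)}\|f\|_{L^1}^{1/(2m)}.$$

For $J_j:=J(1+2^{-j})$, inequality (11) therefore yields

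$$J_{j+1}\le C\,2^{mj}J_j^{1+1/(4m)}.$$

Choose $R$ so large that $CJ_0^{1/(4m)}\le2^{-4m^2}$. By induction, $J_j\le2^{-4m^2j}J_0$. Thus $J(1)=0$, and $\hat w=1$ on $B_1$. ∎

## C PROPERTIES OF THE TRAINING DISTRIBUTION

Fix a ball $B\subset O$. Let $\lambda:=Q/\rho$ on $B$. For $\psi\in\mathcal H$, put

$$N(\psi):=\int_B\psi\,d\lambda-\int_B\psi\,dx,\qquad\|\psi\|_S^2:=\|\psi\|_{L^2(\mathbb R^d)}^2+\frac{\|\psi\|^2}S.$$

Let $\delta:=1/(8(d+b))$.

**Lemma C.1.** *The following properties hold for $Q=P$. If $S\le n^{2m/(2m+d)}$, they hold for $Q=P_n$ with probability at least $1-C/\log S$.*

*(Q1) If $\|w\|\le S^2$, then $Q\big(yw\le1+\min_{\operatorname{supp}Q}yw\big)\ge S^{-C}$.*

*(Q2) $\Gamma-\Gamma_P\le CS^{-2\delta}$.*

*(Q3) For every $\psi\in\mathcal H$ supported in $B$,*

$$|N(\psi)|\le\sqrt{\frac{\log S}S}\,\|\psi\|_S,\qquad\|\psi\|_S^2\le2\int\psi^2d\lambda+\frac{2\|\psi\|^2}S.$$

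*Proof.* Choose $r_S=cS^{-4}$ so that $\|\Phi(x)-\Phi(x')\|\le S^{-2}$ whenever $|x-x'|\le2r_S$. For $Q=P$, (Q1) follows from the mass bound at a minimiser of $yw$, and the other two properties are immediate.

Now let $Q=P_n$, and put $r_n:=n^{-1/(2d+2b)}$. For $r_n\le r\le1$, cover $X$ by $O(r^{-d})$ balls of radius $r$ centred in $X$. By Chebyshev's inequality, all of them have empirical mass at least $c_0r^b/2$, except with probability $Cr^{-d-b}/n\le Cn^{-1/2}$.

If $r_S\ge r_n$, taking $r=r_S$ proves (Q1). Otherwise $n\le S^C$, and the minimising sample alone has enough mass.

Taking $r=r_n$ shows that every point of $X$ is within $2r_n$ of a sample. Hence $\Gamma-\Gamma_P\le Cr_n^{1/2}$, which gives (Q2) because $S\le n$.

For (Q3), note that evaluation at a point, as a functional for $\|\cdot\|_S$, has squared norm

$$(2\pi)^{-d}\int\frac{d\omega}{1+S^{-1}(1+\sigma^2|\omega|^2)^m}\le CS^{d/(2m)}.$$

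The functional $N$ is an average of $n$ independent centred terms. Since $1/\rho$ is bounded on $B$ and $n\ge S^{1+d/(2m)}$, its expected squared norm is at most $CS^{d/(2m)}/n\le C/S$. Likewise, the bilinear form $(\psi,\psi')\mapsto N(\psi\psi')$ has expected squared Hilbert–Schmidt norm at most $CS^{d/m}/n\le CS^{d/(2m)-1}$.

By Markov's inequality, with the stated probability we obtain the first bound of (Q3), together with $|N(\psi^2)|\le\frac12\|\psi\|_S^2$ for all $\psi$. The latter rearranges into the second bound. ∎

From now on we assume (Q1)–(Q3), and all arguments are deterministic.

## D GLOBAL DYNAMICS

This appendix uses only (Q1), separability and $\|\Phi\|^2=K$. It therefore also applies to the Gaussian kernel with $Q=P$. Write (3) as

$$w_{t+1}=w_t+\theta_tv_t,\qquad\theta_t:=h_tG_t,\qquad v_t:=\frac1{G_t}\int q_t\Phi\,dQ,\qquad\tau_t:=\sum_{j<t}\theta_j.$$

The $\theta_t$ are bounded, $v_t$ lies in the hull of Appendix A, and $\|w_t\|\le\sqrt K\tau_t$. Let $t_0$ be the first index with $\tau_t\ge C_0\log S$, where $C_0$ is a large constant, and put $\tau_*:=\tau_{t_0}$. Thus $\tau_*\asymp\log S$.

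**Lemma D.1** (Coarse growth). *We have $\tau_T\asymp S$. With constant steps, $\tau_t\asymp S$ for all $\sqrt T\le t\le T$. For all $t\le T$,*

$$-\log G_t\le\langle w_t,\bar p\rangle+C\log S,\qquad\|w_t-\tau_t\bar p\|^2\le C\tau_t\log S. \tag{12}$$

*For $t_0\le t\le T$, we have $yw_t\ge\Gamma\tau_t/2\ge4\log S$ on $\operatorname{supp}Q$.*

*Proof.* First restrict to indices with $\sqrt K\tau_t\le S^2$. The number $\langle w_t,\bar p\rangle$ is nonnegative and at least $\min_{\operatorname{supp}Q}yw_t$. So (Q1) gives the first bound in (12). By Jensen's inequality,

$$\langle w_t,v_t\rangle\le\log\int e^{yw_t}\frac{q_t}{G_t}\,dQ\le-\log G_t.$$

Together with (10), this gives $\langle w_t-\tau_t\bar p,\,v_t-\bar p\rangle\le C\log S$. Hence one step increases $\|w_t-\tau_t\bar p\|^2$ by at most $C\theta_t\log S+K\theta_t^2$, which proves the second bound.

It follows that $yw_t\ge\Gamma\tau_t-C\sqrt{\tau_t\log S}$ on $\operatorname{supp}Q$. This gives the last claim when $C_0$ is large.

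With normalised steps, $\tau_t=\theta t$ and the restriction is void. With constant steps, for $t\ge t_0$ within the restriction, we have $\theta_t\le he^{-\Gamma\tau_t/2}$. Thus $e^{\Gamma\tau_{t+1}/2}\le e^{\Gamma\tau_t/2}+C$, and so $e^{\Gamma\tau_{t+1}/2}\le S^C+CT$. By induction, $\tau_t\le CS$ for all $t\le T$, and the restriction is again void.

Finally, $G_t\ge e^{-K\tau_t}/2$ gives $e^{K\tau_{t+1}}\ge e^{K\tau_t}+Kh/2$ for constant steps. Hence $\tau_t\ge K^{-1}\log(Kht/2)$. ∎

Interpolate linearly, so that $w(\tau_t)=w_t$. Define

$$F(\tau):=\log\int e^{-yw(\tau)}dQ,\qquad\pi_\tau:=e^{-yw(\tau)-F(\tau)}Q,\qquad p(\tau):=\int\Phi\,d\pi_\tau.$$

Write $F_t$ and $p_t$ for the values at $\tau_t$, and put $\Lambda_t:=\|p_t\|^2-\Gamma\ge0$. On $(\tau_t,\tau_{t+1})$ we have

$$\dot F=-\langle p,v_t\rangle,\qquad \dot p=-\Sigma v_t,$$

where $\Sigma$ is the covariance of $\Phi$ under $\pi_\tau$. Its operator norm is at most $K$. Put

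$$V(\tau):=\langle v_t,\Sigma v_t\rangle=\operatorname{Var}_{\pi_\tau}(yv_t),\qquad V_t:=\int_{\tau_t}^{\tau_{t+1}}V\,d\tau.$$

By Lemma D.1, for $t_0\le t\le T$,

$$G_t=e^{F_t}(1+O(S^{-4})),\qquad\|v_t-p_t\|=O(S^{-4}),\qquad\theta_t\le1/K. \tag{13}$$

**Lemma D.2** (Dual gap and variance). *We have*

$$\max_{t_0\le t\le T}\tau_t\Lambda_t+\sum_{t_0\le t<T}\tau_{t+1}V_t\le C\log S. \tag{14}$$

*Moreover, for $t_0\le t<T$ and $\tau\in[\tau_t,\tau_{t+1}]$,*

$$\|p(\tau)-p_t\|^2\le V_t,\qquad\langle p(\tau),v_t\rangle=\Gamma+O(\log S/\tau). \tag{15}$$

*Proof.* All sums run over $t_0\le t<T$. Since $\|\dot p\|^2\le KV$ and $\theta_tK\le1$, the Cauchy–Schwarz inequality gives the first part of (15). We also have $\langle p_t-p_{t+1},v_t\rangle=V_t$ and $\|p_t-p_{t+1}\|\le C\theta_t$. Therefore, by (13),

$$\Lambda_t-\Lambda_{t+1}=2\langle p_t-p_{t+1},p_t\rangle-\|p_t-p_{t+1}\|^2\ge V_t-C\theta_tS^{-4}. \tag{16}$$

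In particular $\sum V_t\le C$. On each step, $0\le\langle p_t-p(\tau),v_t\rangle\le V_t$. Integrating $\dot F$ and using $F_{t_0}\le0$ gives

$$-F_T\ge\sum\theta_t\langle p_t,v_t\rangle-C.$$

On the other hand, $e^{F_T}\ge G_T$ and (12) give

$$-F_T\le\sum\theta_t\langle\bar p,v_t\rangle+C\log S.$$

Since $\langle p_t-\bar p,p_t\rangle\ge\Lambda_t/2$, these two bounds and (13) yield $\sum\theta_t\Lambda_t\le C\log S$.

Now multiply (16) by $\tau_{t+1}=\tau_t+\theta_t$:

$$\tau_{t+1}\Lambda_{t+1}+\tau_{t+1}V_t\le\tau_t\Lambda_t+\theta_t\Lambda_t+C\theta_tS^{-3}.$$

Telescoping proves (14). The second part of (15) follows from $|\langle p(\tau),v_t\rangle-\Gamma|\le\Lambda_t+V_t+CS^{-4}$. ∎

**Lemma D.3** (Normalisers). *We have $\log Z_T=-F_T-\log\Gamma+O(\log S/S)$. With constant steps, the same holds for $\log z_T$. If in addition $Q=P$, then as $T\to\infty$,*

$$\frac{w_T}{\log T}\to\hat w,\qquad z_TG_T\to\|\hat w\|^2,\qquad z_TG_Tv_T\to\hat w. \tag{17}$$

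*Proof.* The first claim follows from $Z_T^{-1}=G_T\|v_T\|^2$, (13) and (14).

With constant steps, (15) gives $F_t-F_{t+1}=\theta_t(\Gamma+O(\log S/\tau_t))$ for $t\ge t_0$. Here $\theta_t=he^{F_t}(1+O(S^{-4}))=O(S^{-4})$. Thus

$$e^{-F_{t+1}}-e^{-F_t}=h\Gamma+O(\log S/\tau_t).$$

Sum this identity. The initial value $e^{-F_{t_0}}\le S^C$ and the indices below $\sqrt T$ contribute $O(\sqrt T)$. For the remaining indices, $\tau_t\asymp S$. We obtain $e^{-F_T}=\Gamma z_T(1+O(\log S/S))$.

Integrating (15) also gives $-F_T=\Gamma\tau_T+O(\log^2S)$, so $\Gamma\tau_T\sim\log T$. Now (17) follows from (10), (12), (13), (14) and $\hat w=\bar p_P/\Gamma_P$. ∎

## E PROOF OF THEOREMS 5.1(i) AND 5.2

The bound (12) leaves an error of order $\sqrt{S\log S}$, and we need $o(1)$. We first derive an equation on the ball $B$. We then show that any polynomial energy bound improves on a slightly smaller ball.

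### E.1 The local equation

By symmetry, assume $y=1$ on $B$. For $\tau\in[\tau_*,\tau_T]$, define on $B$

$$u(\tau):=w(\tau)+F(\tau)+\log\Gamma-\log\rho.$$

Then $\pi_\tau=\Gamma e^{-u}\lambda$ on $B$. By Lemma D.3, it suffices to bound $u(\tau_T)$.

On each step, $\dot u=v_t-\langle p,v_t\rangle$. Put $\zeta:=\dot u-(p-\Gamma)$. For $\psi\in\mathcal H$ with compact support in $B$, the reproducing property gives

$$\langle\dot u-\zeta,\psi\rangle=\int\psi\,d\pi_\tau-\Gamma\int\psi\,dx=\Gamma\int\psi\,(e^{-u}-1)\,d\lambda+\Gamma N(\psi). \tag{18}$$

**Lemma E.1.** *With all norms taken in $H^m(B)$,*

$$\|\dot u\|+\|\zeta\|\preceq\tau^{-\delta},\qquad\|u\|\preceq\tau^{1-\delta},\qquad\int_{\tau_*}^{\tau_T}\tau\Big(\|\zeta\|^2+\int_B\dot u^2\,d\pi_\tau\Big)d\tau\preceq1. \tag{19}$$

*Proof.* By (13) and (15), $\|\zeta\|_{H^m(B)}\le C(\sqrt{V_t}+\log S/\tau)$. Also $\int_B\dot u^2d\pi_\tau\le V(\tau)$. So (14) gives the bound on $\zeta$ and the integral bound.

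Because $B$ lies in the plateau, $\bar p_P=\Gamma_P\hat w$ equals the constant $\Gamma_P$ on $B$. Applying (10) for $P$ gives $\|p_t-\bar p_P\|^2\le\Lambda_t+\Gamma-\Gamma_P$. By (Q2), (14) and (15), we get $\|p-\Gamma\|_{H^m(B)}\preceq\tau^{-\delta}$. This bounds $\dot u$.

Finally, $\|u(\tau_*)\|_{H^m(B)}\le C\log S$, and integration in time bounds $u$. ∎

### E.2 The bootstrap

Let $\Psi(u):=e^{-u}-1+u$. We use two elementary inequalities:

$$0\le\Psi(u)\le u\Psi'(u),\qquad u^2\le2(1+|u|)\Psi(u). \tag{20}$$

The first follows from convexity. The second follows from $\Psi(u)\ge u^2/2$ for $u\le0$, and from $\Psi'(u)\ge u/(1+u)$ for $u\ge0$.

For a concentric ball $B'\subseteq B$, say that $\mathcal P(a,B')$ holds if, uniformly in $s\in[\tau_*,\tau_T]$,

$$\|u(s)\|_{H^m(B')}^2+s\int_{B'}\Psi(u(s))\,d\lambda+\int_{\tau_*}^s\tau\|\dot u\|_{H^m(B')}^2\,d\tau\preceq s^a.$$

Since $\int_Be^{-u}d\lambda\le1/\Gamma$ and $\lambda(B)\le C$, we have $\int_B\Psi(u)\,d\lambda\le C(1+\|u\|_{L^\infty(B)})$. Thus (19) implies $\mathcal P(2,B)$.

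**Proposition E.2.** *Let $0<a\le2$, and let $B_3\Subset B_1\subseteq B$ be concentric balls. Then $\mathcal P(a,B_1)$ implies $\mathcal P(a',B_3)$, where $a':=(1-\frac\delta{4m})a$.*

*Proof.* Choose a concentric ball $B_2$ with $B_3\Subset B_2\Subset B_1$. Time integrals run from $\tau_*$ to $s$.

*(i) A gain for $u$ in $L^2$.* For any fixed cutoff $\chi$ supported in $B_1$, (Q3) and (20) give

$$\|\chi u\|_S^2\le4\big(1+\|u\|_{L^\infty(B_1)}\big)\int\chi\Psi(u)\,d\lambda+\frac CS\|u\|_{H^m(B_1)}^2. \tag{21}$$

Take $\chi=1$ on $B_2$. Using $\|u\|_{L^\infty}\preceq\tau^{1-\delta}$, $\tau\le CS$ and $\mathcal P(a,B_1)$, we get $\|u\|_{L^2(B_2)}^2\preceq\tau^{a-\delta}$. Hence

$$\int\tau^{-1}\|u\|_{L^2(B_2)}^2\,d\tau\preceq s^{(a-\delta)_+}.$$

*(ii) A gain for $\dot u$ in $L^2$.* Use the first equality of (18) with $\psi=\chi\dot u^2$. Since $H^m(B_1)$ is an algebra,

$$\Gamma\int\chi\dot u^2dx\le\int_B\dot u^2d\pi_\tau+C\|\dot u-\zeta\|_{H^m(B)}\|\dot u\|_{H^m(B_1)}^2.$$

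Multiply by $\tau$ and integrate. By (19), and by $\mathcal P(a,B_1)$ applied on dyadic time intervals,

$$\int\tau\|\dot u\|_{L^2(B_2)}^2\,d\tau\preceq1+\int\tau^{1-\delta}\|\dot u\|_{H^m(B_1)}^2\,d\tau\preceq s^{(a-\delta)_+}.$$

*(iii) The localisation error.* Write $|\cdot|_j$ for the norm of $H^j(B_2)$. Since $a\le2$, we have $(a-\delta)_+\le a(1-\delta/2)$. Steps (i) and (ii), the first inequality of (9) and Hölder's inequality give

$$\int\big(\tau^{-1}|u|_{m-1}^2+\tau|\dot u|_{m-1}^2\big)d\tau\preceq s^{a(1-\delta/(2m))}.$$

Define

$$\mathcal R:=|\dot u|_m\,|u+\tau\dot u|_{m-1}+|\zeta|_m\,|u+\tau\dot u|_m.$$

The Cauchy–Schwarz inequality, $\mathcal P(a,B_1)$ and (19) now give

$$\int\mathcal R\,d\tau\preceq s^{a'}+s^{a/2}\preceq s^{a'}. \tag{22}$$

*(iv) A local Lyapunov function.* Let $\phi$ be a cutoff supported in $B_2$ and equal to 1 on $B_3$. Put

$$Y(\tau):=\tau\int\phi\Psi(u)\,d\lambda,\qquad W(\tau):=\tfrac12\langle u,u\rangle_\phi+\Gamma Y(\tau)-\Gamma\tau N(\phi u).$$

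Test (18) with $\psi=\phi(u+\tau\dot u)=\partial_\tau(\tau\phi u)$. By (8), the left side equals

$$\tfrac12\partial_\tau\langle u,u\rangle_\phi+\tau\langle\dot u,\dot u\rangle_\phi+O(\mathcal R).$$

By (20), $(u+\tau\dot u)(1-e^{-u})\ge\partial_\tau(\tau\Psi(u))$. So the right side is at most $-\Gamma\dot Y+\Gamma\partial_\tau(\tau N(\phi u))$. Therefore

$$\dot W+\tau\langle\dot u,\dot u\rangle_\phi\le C\mathcal R.$$

Since $\tau_*\preceq1$, we have $|W(\tau_*)|\preceq1$. Integrating and using (22),

$$\langle u(s),u(s)\rangle_\phi+Y(s)+\int\tau\langle\dot u,\dot u\rangle_\phi\,d\tau\preceq s^{a'}+s\,|N(\phi u(s))|. \tag{23}$$

*(v) The sampling term.* By $\mathcal P(a,B_1)$, we have $\|u(s)\|_{L^\infty(B_1)}\preceq s^{a/2}$. Apply (Q3), then (21) with $\chi=\phi$, and use $s\le CS$:

$$s\,|N(\phi u(s))|\preceq s^{1/2}\|\phi u(s)\|_S\preceq s^{a/4}Y(s)^{1/2}+s^{a/2}.$$

Young's inequality absorbs $Y(s)^{1/2}$ into the left side of (23), at a cost $\preceq s^{a/2}$. Since $a/2\le a'$, this proves $\mathcal P(a',B_3)$. ∎

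### E.3 Conclusion of the proof

Start from $\mathcal P(2,B)$ and apply Proposition E.2 finitely many times. This gives $\mathcal P(a,B')$ for any fixed $a>0$ and any concentric $B'\Subset B$. Let $B''$ be the concentric ball of half the radius of $B$. By (21),

$$\|u(\tau_T)\|_{H^m(B'')}^2\preceq S^a,\qquad\|u(\tau_T)\|_{L^2(B'')}^2\preceq S^{3a/2-1}.$$

The second inequality of (9) then gives $\|u(\tau_T)\|_{L^\infty(B'')}\preceq S^{-\beta+3a/4}$.

Take $a=\eta$, cover $U$ by finitely many such balls $B''$, and apply Lemma D.3. For large $S$, the logarithmic factors are absorbed and we obtain (7). With constant steps, we may replace $Z_T$ by $z_T$.

For $Q=P_n$, Lemma C.1 and a union bound over the balls give the stated probability. For $Q=P$, properties (Q1)–(Q3) hold for all large $S$, which proves (5). Substituting (5) into the definition of $q_t$ gives (6). ∎

## F REMAINING PROOFS

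**Proof of Theorem 5.1(ii).** We may assume $\beta'<1/2$. Since $2m\beta=m-d/2$, we can choose a non-integer $\alpha$ with $m-d/2<\alpha<2m\beta'$.

Let $X_+$ be a large ball centred at 0 and let $X_-$ be a distant ball, so that $0\in\Omega$ by Theorem 4.1. Choose $\rho$ bounded below on $X$, with $\log\rho=\text{const}+|x|^\alpha$ near 0. Since $\alpha>m-d/2$, a small closed ball $U$ around 0 is regular.

The function $|x|^\alpha$ is not smooth at 0, so it is not polyharmonic there. Hence some $\chi\in C_c^\infty(B(0,1))$ has $\int|x|^\alpha\Delta^m\chi\ne0$. Put $\chi_r:=r^{-d}\chi(\cdot/r)$ and $\mathcal A:=(1-\sigma^2\Delta)^m$. For small $r$, summing (3) gives

$$\int w_T\,\mathcal A\chi_r\,dx=\langle w_T,\chi_r\rangle=\sum_{t<T}h\int q_t\rho\chi_r\,dx. \tag{24}$$

Suppose the left side of (5) is $O((\log t)^{-\beta'})$. Then $hq_t\rho=t^{-1}(1+O((\log t)^{-\beta'}))$ on $U$. So the right side of (24) is $S\int\chi+O(S^{1-\beta'})$, uniformly in $r$. The left side is

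$$S\int\chi+\int|x|^\alpha\mathcal A\chi_r\,dx+O\big(1+r^{-2m}S^{-\beta'}\big).$$

As $r\to0$, the middle term is asymptotic to a nonzero multiple of $r^{\alpha-2m}$. Taking $r=S^{-1/(2m)}$ gives $S^{1-\alpha/(2m)}=O(S^{1-\beta'})$. This contradicts $\alpha<2m\beta'$. ∎

**Proof of Corollary 5.3.** Part (i) follows by integrating (6) against $\rho$ over $\mathcal G$.

For part (ii), (17) shows that the masses of $z_tq_tP$ converge to $\|\hat w\|^2$, and that

$$\int y\psi\,z_tq_t\,dP\to\langle\hat w,\psi\rangle\qquad\text{for every }\psi\in\mathcal H.$$

The functions $y\psi$ are dense in $C(X)$. Hence the weak limit $\kappa$ exists and is determined by $\hat w$, which depends on $P$ only through $X_\pm$. For $\psi\in C_c^\infty(\Omega)$, formula (1) gives $\langle\hat w,\psi\rangle=\int y\psi\,dx$, so $\kappa$ is Lebesgue measure on $\Omega$. The last claim holds because the indicator of $X_g$ is continuous on $X$. ∎

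**Proof of Proposition 5.4.** The Gaussian RKHS is dense in $C(X)$, so (2) is feasible for it. Its feature map is Lipschitz, so (Q1) holds and Appendix D applies. For both kernels, the first claim follows from $w_t/\log t\to\hat w$ in (17).

For the Gaussian kernel, $\hat w$ is real-analytic, nonzero and tends to zero at infinity. It is therefore nonconstant, and each of its level sets has zero volume. This gives $y\hat w>1$ almost everywhere on $X$.

Finally, suppose $yw_t-c_t$ had a finite limit on a set of positive volume. Dividing by $\log t$ would show that $y\hat w$ is constant on that set, which is impossible. ∎
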